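# Triple-Point Certificates and Extremal-Length Bounds for Homological Recovery in Rough Planar Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that one reflected Brownian trajectory reveals, in finite time, the homology of every bounded planar domain $D$ with finitely many holes, none of them a single point. The boundary may be fractal, and the holes may be slits of zero area. The estimator is built from the triple points of the time-ordered path and has no tuning parameter. It almost surely does not overestimate the number $m$ of holes, and it dominates every other estimator with this property. The mean time it needs is at most $C|D|\Lambda\log(m+1)$, where $\Lambda$ is an extremal length and $C$ is absolute. The resulting error bound is minimax-optimal up to absolute constants, at every horizon, over classes defined by bounds on $|D|$, $m$ and $\Lambda$, the last above an absolute threshold. A variant is strongly consistent from discrete samples as the mesh tends to zero and the horizon to infinity. No such estimator exists for trajectories in dimension $d\ge3$, or for independent uniform samples in dimension $d\ge2$. There, in each degree $1,\dots,d-1$, every estimator of the Betti number that is consistent on smooth domains fails on a topological ball whose boundary is smooth except at one point.

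## 1. Introduction

### 1.1 Topological inference without boundary regularity

A particle diffuses in an unknown region $D$ and reflects off its walls. An observer sees the path $(X_t)_{0\le t\le T}$ and wants the homology of $D$.

Guillaume [1] posed this as a minimax problem for domains of positive reach. There the trace is thickened by a radius below the reach, and the thickened trace has the right homology after a time of order
$$s_0+\kappa_d(\varepsilon)^{-1}\log N_\varepsilon .$$
Here $s_0$ is a burn-in time, $\kappa_d(\varepsilon)$ is the capacity of an $\varepsilon$-ball, and $N_\varepsilon$ is the covering number of the domain. In the plane the second term is $(\log\varepsilon^{-1})^2$. The covering number is replaced in [1] by a count of witness regions only for one-sided detection, which allows spurious holes. Full reconstruction at that faster rate is left open.

Both the reach and the covering logarithm serve to distinguish a true hole from a region that the particle has not yet visited. We show that a planar path makes this distinction by itself, as soon as it touches the hole. Neither regularity nor coverage is then needed.

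### 1.2 Why triple points reveal a wall

Planar Brownian motion has many triple points, but by a theorem of Burdzy and Werner [7] none is accessible from the complement of the trace. Each is surrounded by arbitrarily small loops of the path.

At a reflecting wall the opposite happens. In a conformal chart the contact points form a Cauchy process, which has triple points immediately [8]. No small loop can surround them, since the path cannot cross the wall. A triple point that is not surrounded therefore certifies a wall. The criterion is topological, so a rough boundary does not affect it.

Slits need one precaution. The path can touch a slit from both sides and appear to close a loop across it. We therefore use only separations that survive small perturbations of the path.

### 1.3 Main results

In items 1, 2, 3 and 5, $D$ is any bounded planar domain with $m<\infty$ holes, none of them a single point.

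**1. Exact and pathwise optimal recovery.** We define a functional $\hat\beta$ of a path, invariant under homeomorphisms of the plane and changes of clock (Definition 3.4). It counts the holes that the trajectory has touched and separated from one another and from the exterior (Theorem 5.1). Every estimator that almost surely does not overestimate, on all such domains, is almost surely at most $\hat\beta$ (Theorem 7.2).

**2. A bound with an absolute constant.** Let $\Lambda$ be the largest of the extremal lengths for reaching a boundary component from a disc around the starting point and for separating two components. Then
$$\mathbb P\big(\hat\beta(X|_{[0,T]})\ne m\big)\le \frac{C\,|D|\,\Lambda\,\log(m+1)}{T}$$
(Theorem 6.2). For separated holes of size $\varepsilon$ and arbitrary shape in a fixed smooth simply connected domain, the mean recovery time is $O(\kappa_2(\varepsilon)^{-1}\log(m+1))$ (Corollary 6.3). This is the feature-adaptive rate sought in [1], reached by a different estimator.

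**3. The minimax risk.** Over the class $|D|\le V$, $\Lambda\le L$, with at most $m$ holes, where $L$ exceeds an absolute constant, the minimax error at every horizon $T$ is
$$\asymp\ \min\Big\{1,\ \frac{VL\min\{L,\log(m+1)\}}{T}\Big\}$$
with absolute constants (Theorem 7.3).

**4. Impossibility in the other settings.** For trajectories in dimension $d\ge3$, and for independent uniform samples in dimension $d\ge2$, one singular boundary point already rules out consistent estimation in each degree $1,\dots,d-1$ (Theorem 7.4).

**5. Discrete observation.** A finite-resolution version of $\hat\beta$ is strongly consistent from samples at mesh $\Delta\to0$, with horizon $T\to\infty$ and measurement errors up to $\Delta^{1/3}$ (Corollary 8.2). We claim no rate for this version.

All the positive results use the order in which points are visited, as well as the trace.

### 1.4 Related work

Homology inference from independent samples relies on positive reach or on a weaker feature size [2, 3, 4]. Set estimation from reflected Brownian motion was introduced by Cholaquidis, Fraiman, Lugosi and Pateiro-López [5]. Apart from [1], the closest work is that of Van Werde and Sanders [6], who locate the touched parts of smooth planar barriers from high-frequency samples. Their guarantees require bounds on curvature and spacing, and they mention low regularity as an open direction.

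Reflected Brownian motion in an arbitrary domain is constructed in [10], and its conformal description in the plane is used in [11, 23]. The two facts about multiple points are from [7] and [8, 9]. Their use as a test for reflection appears to be new.

The product of area and extremal length is a continuous form of the commute-time identity [13]. Odd functions on a double cover, which we use to estimate separation, appear in spectral theory in [14]. Our minimax lower bound combines hidden binary features, as in [1], with Matthews' method [15]. One-sided inference and diagonal obstructions to consistency are familiar from Donoho [16] and Dembo and Peres [17]. The plane plays a similarly special role in the stability of Neumann problems under variation of the domain [18].

### 1.5 Organization

Section 2 describes the domains and the process. Section 3 defines the estimator. Section 4 proves three local properties of the trajectory, and Section 5 uses them to evaluate the estimator. Section 6 bounds the recovery time, Section 7 proves optimality and impossibility, and Section 8 treats sampled paths. Appendix A verifies the basic properties of the process.

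## 2. Setting, assumptions, and notation

We identify the plane with $\mathbb C$ and write $\hat{\mathbb C}$ for the sphere. The winding number of a closed curve $\alpha$ about $p$ is $\operatorname{ind}(\alpha,p)$, with $\operatorname{ind}(\alpha,\infty)=0$. Constants $c,C>0$ are absolute unless stated otherwise.

**Assumption 2.1 (Admissible domain).** The set $D\subset\mathbb C$ is bounded, open and connected. Its complement in $\hat{\mathbb C}$ has finitely many components $K_0\ni\infty,K_1,\dots,K_m$, none of which is a single point.

Then $H_1(D)\cong\mathbb Z^m$, and the homology is determined by $\beta(D)=m$. Punctures have to be excluded because they do not affect the law of the process.

**Uniformization.** By Koebe's theorem there is a conformal map $f:\Omega\to D$, where $\Omega=\hat{\mathbb C}\setminus\bigcup_{i=0}^m\overline{O_i}$, the $O_i$ are round open discs with disjoint closures, $\infty\in O_0$, and $\partial O_i$ corresponds to $K_i$. Fix $o_i\in O_i$, with $o_0=\infty$. For every closed curve $\alpha$ in $\Omega$,
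$$\operatorname{ind}(f\circ\alpha,p)=\operatorname{ind}(\alpha,o_i),\qquad p\in K_i. \tag{2.1}$$
Indeed this holds for the circles just around the discs, which generate $H_1(\Omega)$.

**The process.** Reflected Brownian motion $X$ in $D$ is the process with Dirichlet form $\frac12\int_D|\nabla u|^2$ on $H^1(D)$. Explicitly, let $Z$ be normally reflected Brownian motion in the smooth domain $\overline\Omega$, and let $Y$ be $Z$ time-changed by the inverse of $\int_0^t|f'(Z_s)|^2ds$. Then $X=f(Y)$, with boundary values of $f$ as in Appendix A. We write $\mathbb P_{D,x}$ for its law from $x\in D$, and $\tau_i$ for the hitting time of $K_i$.

**Lemma 2.2 (Basic properties).** *For every admissible $D$ and $x\in D$:*

*(i) There are continuous maps $\pi_n:\overline\Omega\to\Omega$ converging uniformly to the identity such that, almost surely, the paths $X^n=f\circ\pi_n\circ Y$ converge to $X$ locally uniformly. In particular $X$ is continuous, and $X_t\in K_i$ exactly when $Y_t\in\partial O_i$.*

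*(ii) For $t>0$, the law of $X_t$ is given by a density on $D$.*

*(iii) A fixed point is almost surely not visited at positive times by $X$, nor by $Y$. If $S$ is a finite stopping time, then almost surely $X_t\ne X_S$ for all $t>S$.*

*(iv) Almost surely, for all small $\Delta$, we have $|X_t-X_s|\le\Delta^{1/3}$ whenever $|t-s|\le\Delta$ and $s,t\le1/\Delta$.*

By (iii) the trace has zero area. Together with (ii) and the Markov property, this shows that for fixed $T>0$, almost surely,
$$X_T\in D,\quad\text{and neither } X_0\text{ nor }X_T\text{ is a multiple point of }X|_{[0,T]}. \tag{2.2}$$

**The half-plane chart.** Let $S$ be a stopping time with $Y_S\in\partial O_i$. Take a Möbius map $\psi$ sending $O_i$ to the lower half-plane and $Y_S$ to $0$. By conformal invariance, $\psi(Y_{S+\cdot})$ is for a positive time a time change of $(W^1,|W^2|)$, where $W$ is a planar Brownian motion from $0$, independent of the past.

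**Extremal length.** For a family $\Gamma$ of curves in $D$, put
$$\lambda(\Gamma)=\sup_{g\ge0}\ \Big(\inf_{\alpha\in\Gamma}\int_\alpha g\,|dw|\Big)^2\Big/\int_Dg^2$$
(see [19]). Let $\rho=\operatorname{dist}(x,\partial D)$ and $B=\overline B(x,\rho/4)$. Let $\Gamma_i$ consist of the curves in $D$ that start in $B$ and tend to $K_i$. Let $\Gamma_{ij}$ consist of the Jordan curves in $D$ that separate $K_i$ from $K_j$. Define
$$\Lambda=\Lambda(D,x)=\max\Big\{\max_{0\le i\le m}\lambda(\Gamma_i),\ \max_{0\le i<j\le m}\lambda(\Gamma_{ij})\Big\}.$$
This is a conformal invariant of the pair $(D,B)$. Computing it in $\Omega$ shows that it is always finite. Also $\Lambda\ge(\log4)/2\pi$.

## 3. Deterministic separation and triple-point certificates

### 3.1 Circuits and stable separation

Let $\gamma:[0,T]\to\mathbb C$ be continuous. Paths are compared in the uniform norm. A *circuit* of $\gamma$ is a closed curve obtained by following $\gamma$ from time $s_k$ to time $t_k$, forwards or backwards, for $k=1,\dots,n$, where $\gamma(t_k)=\gamma(s_{k+1})$ cyclically. The pairs $(t_k,s_{k+1})$ are its *junctions*.

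**Lemma 3.1 (Separation by circuits).** *Let $J\subset[0,T]$ be a finite union of closed intervals, and let $p,q\in\hat{\mathbb C}\setminus\gamma(J)$. Then $\gamma(J)$ separates $p$ from $q$ if and only if some circuit using only times in $J$ has different winding numbers about $p$ and $q$.*

*Proof.* The "if" part is clear. For the converse let $g(w)=(w-p)/(w-q)$, omitting a factor whose point is $\infty$. Cut $J$ into finitely many closed intervals $J_a$ such that each $\gamma(J_a)$ lies in a disc $U_a$ missing $p$ and $q$. Choose a branch $g_a$ of $\log g$ on $U_a$.

Join $a$ to $b$ when $\gamma(J_a)$ meets $\gamma(J_b)$. In that case $g_a-g_b$ is constant on $U_a\cap U_b$. A cycle in this graph gives a circuit, and the sum of the constants along the cycle is $\pm2\pi\mathrm i$ times the difference of its two winding numbers. If all these sums vanish, the branches can be adjusted to form a continuous logarithm of $g$ on $\gamma(J)$. By Eilenberg's criterion [22, Appendix to Ch. IX], a compact set carrying such a logarithm does not separate $p$ from $q$. ∎

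**Definition 3.2 (Stability).** A pair $(s,t)$ with $\gamma(s)=\gamma(t)$ is *stable* if, for all neighbourhoods $I$ of $s$ and $J$ of $t$, every path $\gamma'$ sufficiently close to $\gamma$ satisfies $\gamma'(I)\cap\gamma'(J)\ne\emptyset$.

Points $p,q\in\hat{\mathbb C}$, possibly on the trace, are *linked* if there are paths $\gamma'$ arbitrarily close to $\gamma$ for which $p$ and $q$ lie in the same component of $\hat{\mathbb C}\setminus\gamma'[0,T]$. Otherwise they are *stably separated*.

**Lemma 3.3 (Stable circuits).** *Suppose a circuit with stable junctions avoids $p$ and $q$ and has different winding numbers about them. Then there are neighbourhoods $U$ of $p$ and $U'$ of $q$, and $\eta>0$, such that every path within $\eta$ of $\gamma$ meets every arc from $U$ to $U'$. In particular, all points of $U$ are stably separated from all points of $U'$.*

*Proof.* Take connected neighbourhoods $U,U'$ at positive distance from the circuit. If $\gamma'$ is close enough to $\gamma$, each junction can be moved to a nearby pair of times at which $\gamma'$ takes equal values. The resulting circuit of $\gamma'$ is uniformly close to the original one. It therefore avoids $U\cup U'$ and has different winding numbers on the two sets. ∎

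### 3.2 The estimator

**Definition 3.4 (Witnesses and certificates).** A *witness* of $\gamma$ is a point that is visited at three or more distinct times and is linked to some other point. A *certificate* is a set of witnesses $p_1,\dots,p_k$ such that $p_1,\dots,p_k,\infty$ are pairwise stably separated. The estimator $\hat\beta(\gamma)$ is the supremum of the sizes of certificates.

Clearly $\hat\beta$ is unchanged by homeomorphisms of $\mathbb C$ and by reparametrization.

For each $\eta$, the set of $(\gamma,p,q)$ for which some $\gamma'$ with $\|\gamma'-\gamma\|<\eta$ leaves $p,q$ in one complementary component is open. Linking is thus a Borel relation, and $\{\hat\beta\ge k\}$ is analytic. Hence $\hat\beta$ is universally measurable, which is what we require of every estimator.

## 4. Local behaviour of the trajectory

Fix a smooth curve $\alpha_0$ in $\{1<|w|<2\}$ that goes once around the origin and crosses itself transversally. There is $\eta_0\in(0,1)$ such that every curve within $\eta_0$ of $\alpha_0$ stays in this annulus and contains a closed loop winding around $0$.

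A path makes a *lasso about $p$ at scale $r$* if a piece of it, reparametrized, is within $\eta_0r/2$ of a rotation of $p+r\alpha_0$ about $p$. Every perturbation of that piece by at most $\eta_0r/2$ then meets every continuum crossing $\{r<|w-p|<2r\}$.

By the support theorem, Brownian motion started at distance $r$ from $p$ makes such a lasso before reaching distance $2r$ with an absolute probability $\theta>0$. By the strong Markov property, Brownian motion started at $p$ immediately makes lassos about $p$ at arbitrarily small scales.

**Lemma 4.1 (Self-intersections of $Y$ are stable).** *Almost surely, every pair $0<s<t<T$ with $Y_s=Y_t$ is stable for $X|_{[0,T]}$.*

*Proof.* Fix a nondegenerate rational interval $I$, put $E=Y(I)$, and let $S\ge\max I$ be a stopping time. The set $E$ is a nondegenerate continuum. We make two observations.

(a) On $\{Y_S\in E\cap\Omega\}$, the path $X$ is Brownian just after $S$ and makes arbitrarily small lassos about $X_S$. The continuum $X(I)$ contains $X_S$, so it and its small perturbations cross the annulus of such a lasso. Hence, for each $\delta>0$, all $\gamma'$ close enough to $X$ satisfy $\gamma'(I)\cap\gamma'[S,S+\delta]\ne\emptyset$.

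(b) On $\{Y_S\in E\cap\partial\Omega\}$, the path $Y$ hits $E\cap\Omega$ immediately after $S$. Indeed $E\cap\partial\Omega$ has zero length, by Lemma 2.2(iii) and Fubini's theorem. In the half-plane chart, the $F_\sigma$ set $\psi(E\cap\Omega)$ therefore meets almost every small circle about $0$. Such a set is not thin at $0$ [21, Theorem 5.4.2], so $W$ hits it immediately. It lies in the upper half-plane, so the folded path hits it too.

Apply these observations to the first times after a rational $u>\max I$ at which $Y$ enters $E$, or enters $E\cap\{\operatorname{dist}(\cdot,\partial\Omega)\ge1/n\}$. There are countably many such stopping times.

Now suppose $Y_s=Y_t$. Choose a short $I\ni s$ and a rational $u$ just below $t$. The first entrance into $E$ after $u$ occurs by time $t$. By (b), for some $n$, the second kind of entrance occurs before $t+\delta$. By (a), $\gamma'(I)$ meets $\gamma'[u,t+2\delta]$ for all $\gamma'$ near $X$. ∎

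**Lemma 4.2 (No interior witnesses).** *For fixed $T$, almost surely no point of $D$ is a witness of $X|_{[0,T]}$.*

*Proof.* Call $p$ *enclosed* if every punctured disc about $p$ contains a circuit with nonzero winding number about $p$.

*Step 1: free motion.* The theorem of Burdzy and Werner [7] states that, for planar Brownian motion $W$ and fixed $t$, almost surely no triple point of $W|_{[0,t]}$ lies on the boundary of a component of $\mathbb C\setminus W[0,t]$. We deduce that every triple point $p$ is enclosed.

Fix $r>0$. The trace is a locally connected continuum, so only finitely many complementary components have diameter at least $r/4$ [20, §61]. Some disc $\overline B(p,\delta)$ with $\delta<r/4$ misses all of these. Every arc crossing $A=\{\delta\le|w-p|\le r/2\}$ therefore meets the trace in $A$.

Cut $[0,t]$ into intervals whose images have diameter less than $\delta/2$. Let $J$ be the union of those whose images meet $A$. Then $W(J)\subset B(p,r)\setminus\{p\}$ separates $p$ from $\infty$, and Lemma 3.1 supplies the circuit.

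*Step 2: transfer to $X$.* Fix disjoint closed rational intervals $I_1<I_2<I_3$ in $(0,T)$ and rational discs $U\subset U'\Subset D$. Let $\mathcal B$ be the following analytic event: the three pieces of the path lie in $U'$, their six endpoints lie outside $\overline U$, and they have a common point in $U$ that is not enclosed by circuits made from these pieces.

Start $W$ outside $\overline U$. Given its three pieces, the rest of $W$ up to time $\max I_3$ consists of independent bridges. On $\mathcal B$ these avoid $\overline U$ with positive conditional probability, and then $W$ has a triple point that is not enclosed. So $\mathcal B$ is null for $W$.

On the event that they lie in $U'$, the three pieces of $X$ have a law absolutely continuous with respect to that of the pieces of $W$. This follows from the Markov property and Lemma 2.2(ii). So $\mathcal B$ is null for $X$.

By (2.2), every triple point $p\in D$ is visited at three times in $(0,T)$. It is therefore covered by one of the countably many choices above, and is enclosed. The small enclosing circuits lie in $D$, so their nontrivial junctions are self-intersections of $Y$ and are stable by Lemma 4.1. By Lemma 3.3, $p$ is stably separated from every other point. ∎

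**Lemma 4.3 (First contact).** *For each $i$, the following hold almost surely for all $\delta>0$ and $k\ge1$.*

*(i) $X$ visits the point $X_{\tau_i}$ only at time $\tau_i$.*

*(ii) $X$ visits some point of $K_i$ at least $k$ times during $[\tau_i,\tau_i+\delta]$.*

*(iii) There are a closed interval $I\subset(\tau_i,\tau_i+\delta)$ and a neighbourhood $G$ of $Y_{\tau_i}$ such that $Y(I)$ meets every arc in $\hat{\mathbb C}\setminus O_i$ from $G$ to $\bigcup_{j\ne i}\overline{O_j}$.*

*Proof.* Before $\tau_i$ the path is outside $K_i$, and afterwards Lemma 2.2(iii) applies. This gives (i).

For (ii), use the half-plane chart at $\tau_i$. The process $W^1$, read at the inverse local time of $W^2$ at zero, is a symmetric Cauchy process. This process almost surely has points of every finite multiplicity [8, 9]. By scaling, it has them in every initial time interval.

For (iii), take a small lasso of $W$ about $0$, at scale $r$, and put $G=\psi^{-1}(B(0,r))$. An arc crossing its annulus within the closed upper half-plane meets the lasso at a point that also lies on the folded path. ∎

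## 5. The exact value of the estimator

Each disc $O_i$ lies in one component of $\hat{\mathbb C}\setminus Y[0,T]$. Let $N_T$ be the number of components, other than that of $O_0$, that contain some $O_i$ with $\tau_i\le T$.

Thus $N_T\le m$, with equality exactly when all holes have been touched and all $m+1$ discs have been separated. Once equality holds, it persists. The *recovery time* is
$$\sigma=\inf\{T:N_T=m\}.$$

**Theorem 5.1 (Exact identification).** *For every admissible $D$, every $x\in D$ and every $T>0$,*
$$\hat\beta(X|_{[0,T]})=N_T\qquad\mathbb P_{D,x}\text{-almost surely.}$$
*Moreover, almost surely, every certificate of size $m$ has one point in each hole. For such a certificate, the inclusion $D\hookrightarrow\mathbb C\setminus\{p_1,\dots,p_m\}$ is an isomorphism on homology.*

*Proof. Upper bound.* Suppose $O_i$ and $O_j$ lie in the same component, allowing $i=j$. We claim that every $p\in K_i$ is linked to every $q\in K_j$.

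An arc from $o_i$ to $o_j$ that avoids $Y[0,T]$ also avoids $\pi_n(Y[0,T])$ for large $n$. So every circuit of $\pi_n\circ Y$ has equal winding numbers about $o_i$ and $o_j$. The circuits of $X^n$ are the images of these under $f$. By (2.1) and Lemma 3.1, $X^n[0,T]$ does not separate $p$ from $q$. Since $X^n\to X$, the claim follows.

By Lemma 4.2, each witness lies in some $K_i$ with $\tau_i\le T$. By the claim, the points of a certificate correspond to distinct components, none of them that of $O_0$. Hence $\hat\beta\le N_T$. This also shows that a certificate of size $m$ has one point in each hole. The homology statement follows because the winding numbers about these points are coordinates on both first homology groups.

*Lower bound.* In each of the $N_T$ components choose an index $i$ with $\tau_i\le T$. By (2.2), $\tau_i<T$. Put $w_i=X_{\tau_i}$. Add the index $0$, with $w_0=\infty$.

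Fix two of these indices $i\ne j$, with $i\ne0$. Take $I_i,G_i$ and $I_j,G_j$ from Lemma 4.3(iii), with both intervals inside $(0,T)\setminus\{\tau_i,\tau_j\}$. Remove from $[0,T]$ open intervals about $\tau_i$ and $\tau_j$, short enough that they miss $I_i\cup I_j$ and are mapped by $Y$ into $G_i$ and $G_j$. Call the remainder $J$. If $j=0$, do this for $i$ only.

The set $Y(J)$ still separates $o_i$ from $o_j$. Otherwise there is an arc from $\partial O_i$ to $\partial O_j$ in $\hat{\mathbb C}\setminus(O_i\cup O_j)$ that avoids $Y(J)$. By Lemma 4.3(iii) it misses the chosen neighbourhoods, so it avoids all of $Y[0,T]$. This contradicts the choice of $i$ and $j$.

Lemma 3.1 now gives a circuit of $Y$, with times in $J$, having different winding numbers about $o_i$ and $o_j$. The same time intervals give a circuit of $X$. Its junctions are stable by Lemma 4.1 and (2.2). It avoids $w_i$ and $w_j$ by Lemma 4.3(i). It is the uniform limit of the corresponding circuits of $X^n$, so by (2.1) its winding numbers about $w_i$ and $w_j$ differ.

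Applying Lemma 3.3 to all pairs, we obtain open neighbourhoods $U_i$ of $w_i$ and $\eta>0$ such that
$$\text{every path within }\eta\text{ of }X|_{[0,T]}\text{ meets every arc from }U_i\text{ to }U_j,\quad i\ne j. \tag{5.1}$$
For each chosen $i\ne0$, Lemma 4.3(ii) gives a triple point $p_i\in K_i\cap U_i$. It is linked to the other points of $K_i$, and such points exist by Assumption 2.1. Thus $p_i$ is a witness. By (5.1) these witnesses form a certificate of size $N_T$. ∎

## 6. Main upper bounds for homological recovery

### 6.1 One excursion

Let $B'=B(x,\rho/2)$, let $\nu$ be the uniform law on $\partial B'$, and let $R$ be the hitting time of $B$. Given an excursion from $\partial B'$ to $B$, close the corresponding piece of $Y$ by an arc in $f^{-1}(\overline{B'})$. Call the excursion *$ij$-odd* if the winding numbers of this loop about $o_i$ and $o_j$ differ by an odd integer.

**Lemma 6.1 (Excursion estimates).** *For $i\ne j$,*
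$$\mathbb E_\nu R\le\frac{\log2}{\pi}|D|,\qquad \mathbb P_\nu(\tau_i<R)\ge\frac{\log2}{2\pi\Lambda},\qquad \mathbb P_\nu(ij\text{-odd})\ge\frac{\log2}{16\pi\Lambda}.$$

*Proof.* All boundary problems below are solved in $\Omega$, where the solutions are smooth up to the boundary and Itô's formula applies. They are then transported by $f$, which preserves energies and fluxes.

The Green function of $X$ killed on $B$ is symmetric. So the occupation density $\phi$ from $\nu$ solves $-\frac12\nabla^2\phi=\nu$, vanishes on $B$, and satisfies the Neumann condition. The solution on $D\setminus B$ is
$$\phi(w)=\frac1\pi\log\frac{\min\{|w-x|,\rho/2\}}{\rho/4}\le\frac{\log2}{\pi}.$$
Integrating gives the first estimate.

If $u$ is harmonic in $\{\rho/4<|w-x|<\rho\}$ and equals a constant $a$ on $\partial B$, then
$$\int u\,d\nu=a+\frac{\log2}{2\pi}\int_{\partial B}\partial_ru. \tag{6.1}$$

Take $u(y)=\mathbb P_y(\tau_i<R)$. It equals $0$ on $B$ and $1$ on $K_i$, with the Neumann condition on the other components. By Green's formula, the flux in (6.1) is $E=\int_D|\nabla u|^2$. Every curve of $\Gamma_i$ has $|\nabla u|$-length at least $1$, so $\Lambda\ge1/E$. This gives the second estimate.

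For the third, take the double cover of $\overline\Omega$ in which a loop lifts to a loop exactly when its two winding numbers differ by an even integer. The disc $B$ has two lifts $B^\pm$. Let $u$ equal $\pm1$ on $B^\pm$ and be harmonic elsewhere, with the Neumann condition. By uniqueness, $u$ changes sign when the sheets are exchanged. Hence $|u|$ and $g=|\nabla u|$ descend to $D$.

Put $E=\int_Dg^2$. The energy on the cover is $2E$, so Green's formula gives $\int_{\partial B^+}\partial_ru=-E$. An excursion lifted to start beside $B^+$ ends on $B^-$ exactly when it is odd. By (6.1),
$$1-2\,\mathbb P_\nu(ij\text{-odd})=1-\frac{\log2}{2\pi}E.$$

It remains to bound $E$ from below. For each $\delta>0$ there are curves $\alpha_i\in\Gamma_i$, $\alpha_j\in\Gamma_j$ and $\alpha\in\Gamma_{ij}$, each of $g$-length at most $\sqrt{\Lambda E}+\delta$. The curve $\alpha$ must meet $\alpha_i\cup B\cup\alpha_j$. Its lift joins opposite sheets, so $|u|$ vanishes somewhere on $\alpha$. Since $|u|=1$ on $B$, we get $1\le2\sqrt{\Lambda E}+2\delta$. Hence $E\ge1/(4\Lambda)$. ∎

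### 6.2 Recovery in every admissible domain

**Theorem 6.2 (Recovery time).** *There is an absolute constant $C$ such that, for every admissible $D$ with $m$ holes and every $x\in D$,*
$$\mathbb E_{D,x}\,\sigma\le C\,|D|\,\Lambda\,\log(m+1).$$
*Consequently, for every $T>0$,*
$$\mathbb P_{D,x}\big(\hat\beta(X|_{[0,T]})\ne m\big)\le\frac{C\,|D|\,\Lambda\log(m+1)}{T}.$$
*Moreover, $\log(m+1)\le C\Lambda$.*

*Proof.* We may assume $m\ge1$. Put $R_0=0$. Let $S_n$ be the first exit from $B'$ after $R_{n-1}$, and let $R_n$ be the next return to $B$.

Given the past at $R_{n-1}$, the Poisson kernel shows that $X_{S_n}$ has a density between $1/3$ and $3$ with respect to $\nu$. Since $\pi\rho^2\le|D|$, the cycle $[R_{n-1},R_n]$ has conditional mean length at most
$$\frac{\rho^2}{8}+\frac{3\log2}{\pi}|D|\le|D|.$$

Consider the following tasks:

- make a lasso about $x$ at scale $\rho/4$;
- for each $i\ge1$, hit $K_i$;
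- for each $i<j$, make an $ij$-odd excursion $[S_n,R_n]$.

There are at most $(m+1)^2$ tasks. By Lemma 6.1 and the lasso probability $\theta$, each is accomplished in a given cycle with conditional probability at least $c/\Lambda$. The number $n_*$ of cycles needed for all of them satisfies $\mathbb P(n_*>n)\le(m+1)^2e^{-cn/\Lambda}$. Since $n_*$ is a stopping time for the cycles,
$$\mathbb E R_{n_*}\le|D|\,\mathbb En_*\le C|D|\Lambda\log(m+1).$$

We check that $\sigma\le R_{n_*}$. The lasso contains a loop $Q\subset B'\setminus B$ around $x$. A cycle with an $ij$-odd excursion meets $Q$ at a time $s$ before it first leaves $B'$, and again at a time $t$ after its last visit to $\partial B'$. Closing $Y[s,t]$ along $f^{-1}(Q)$ gives a loop in the trace of $Y$ with the same winding numbers as the closed excursion. This loop separates $O_i$ from $O_j$. So $N_{R_{n_*}}=m$. The error bound follows from Theorem 5.1 and Markov's inequality.

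For the last assertion, map $D\setminus B$ conformally onto the unit disc minus $m+1$ disjoint round discs. Arrange that $\partial B$ goes to the unit circle and that one removed disc contains $0$. The image of $\{\rho/4<|w-x|<\rho\}$ is a ring of fixed modulus separating all the removed discs from the unit circle. By Grötzsch's theorem [19], they lie in $\{|z|\le r_0\}$ for an absolute $r_0<1$.

One of them has radius $r\le(m+1)^{-1/2}$. Every curve from the unit circle to it crosses a concentric annulus with radii $r$ and $r+1-r_0$. Therefore $2\pi\Lambda\ge\log\big(1+(1-r_0)\sqrt{m+1}\big)$. ∎

**Corollary 6.3 (Feature-adaptive reconstruction).** *Let $G$ be a bounded smooth simply connected domain and let $\varepsilon<1/2$. Suppose the discs of radius $2\varepsilon$ about $x,a_1,\dots,a_m$ are disjoint and contained in $G$. Let $K_i\subset\overline B(a_i,\varepsilon)$ be continua of diameter at least $\varepsilon$ with connected complements, and put $D=G\setminus\bigcup_{i\ge1} K_i$. Then*
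$$\mathbb E_{D,x}\,\sigma\le C_G\,\log(1/\varepsilon)\,\log(m+1).$$

*Proof.* It suffices to show that $\Lambda\le C_G\log(1/\varepsilon)$. Let $g\ge0$ vanish off $D$, with $\|g\|_2=1$. Let $b_l$ be its $L^2$ norm on $B(a_l,2\varepsilon)$. By Cauchy–Schwarz, some circle $Q_l$ about $a_l$, of radius in $(\varepsilon,3\varepsilon/2)$, has $g$-length at most $Cb_l$. Thus $\lambda(\Gamma_{ij})\le C$.

Put $g^*=g+\varepsilon^{-1}\sum_lb_l\mathbf 1_{B(a_l,2\varepsilon)}$, so that $\|g^*\|_2\le C$. Two continua in $\overline G$ of diameter at least $\varepsilon$ are at extremal distance at most $C_G\log(1/\varepsilon)$ in $G$. In a disc this follows from Teichmüller's estimate [19] and reflection, and $G$ is a bi-Lipschitz image of a disc. So some curve in $G$ from $B$ to $K_i$ has $g^*$-length at most $C_G\sqrt{\log(1/\varepsilon)}$.

Divert this curve successively along the circles $Q_l$, $l\ne i$, from its first to its last meeting with each. A curve that reaches $Q_l$ has travelled at least $\varepsilon/2$ in $B(a_l,2\varepsilon)$. Hence the second term of $g^*$ pays for the detours, up to a constant. The diverted curve lies in $\Gamma_i$ and has $g$-length at most $C_G\sqrt{\log(1/\varepsilon)}$. ∎

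With a bounded number of holes this time is $O(\log\varepsilon^{-1})$, the square root of the covering scale.

## 7. Lower bounds and optimality

### 7.1 Pathwise optimality

The following locality property is proved in Appendix A.

**Lemma 7.1 (Locality).** *Let $D,D'$ be admissible, let $F$ be compact, and suppose $x\in D\setminus F=D'\setminus F$. Then the two laws of $X|_{[0,T]}$ agree on the set of paths that avoid $F$.*

Fix $T$. Call an estimator $\tilde\beta$ *conservative* if $\mathbb P_{D,x}(\tilde\beta\le\beta(D))=1$ for all admissible $D$ and all $x\in D$.

**Theorem 7.2 (The largest conservative estimator).** *The estimator $\hat\beta$ is conservative. Every conservative $\tilde\beta$ satisfies $\tilde\beta\le\hat\beta$ almost surely under every $\mathbb P_{D,x}$. In particular, almost surely $\tilde\beta\ne\beta(D)$ on $\{T<\sigma\}$.*

*Proof.* The first statement follows from Theorem 5.1. For the second, we show by induction on $m=\beta(D)$ that $\mathcal A=\{\tilde\beta>\hat\beta\}$ is null.

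On $\{N_T=m\}$ we have $\tilde\beta\le m=\hat\beta$ almost surely. This covers $m=0$. On $\{N_T<m\}$ one of two things happens.

*Some hole $K_i$ is untouched.* Put $F=K_i$ and $D'=D\cup K_i$.

*Two discs lie in the same component.* Then some arc $\alpha$ in $\Omega$ joins two different boundary circles and stays at positive distance from $Y[0,T]$. Fix in advance a countable dense set of boundary points at which $f$ has a nontangential limit, using Fatou's theorem. We can take $\alpha$ polygonal, with rational interior vertices, ending nontangentially at two of these points. The set $F=\overline{f(\alpha)}$ consists of $f(\alpha)$ and two landing points. There are countably many possible landing points, and almost surely none is visited. Put $D'=D\setminus F$.

In both cases $D'$ is admissible with $m-1$ holes, and $X[0,T]$ avoids $F$. The pair $(F,D')$ belongs to a fixed countable family. For each member, Lemma 7.1 and the induction hypothesis give
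$$\mathbb P_{D,x}\big(\mathcal A,\ X[0,T]\cap F=\emptyset\big)\le\mathbb P_{D',x}(\mathcal A)=0.\qquad∎$$

### 7.2 The minimax risk

Let $\mathcal M(V,L,m)$ be the class of admissible pairs $(D,x)$ with $|D|\le V$, $\Lambda(D,x)\le L$ and $\beta(D)\le m$. Put
$$\mathcal R_T=\inf_{\tilde\beta}\ \sup_{(D,x)\in\mathcal M(V,L,m)}\mathbb P_{D,x}\big(\tilde\beta(X|_{[0,T]})\ne\beta(D)\big).$$
The infimum is over all estimators, conservative or not. They may depend on $V,L,m$.

**Theorem 7.3 (Minimax risk).** *There is an absolute constant $L_0$ such that, for all $V,T>0$, $L\ge L_0$ and $m\ge1$,*
$$\mathcal R_T\asymp\min\Big\{1,\ \frac{VL\min\{L,\log(m+1)\}}{T}\Big\},$$
*with absolute implied constants. The single estimator $\hat\beta$ attains this order for all these parameters.*

*Proof.* The upper bound is Theorem 6.2. We prove the lower bound.

*Step 1: slit corridors.* Let $h\ge120$ and $\ell\ge8$. Put
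$$G=(0,\ell)\times(-1,1),\qquad \varepsilon=e^{-h},\qquad k=\min\{m,\lfloor e^{h/8}\rfloor\}.$$
On the horizontal axis place $I_i=[a_i-\varepsilon,a_i+\varepsilon]$, where $a_i=1+i/k$ and $1\le i\le k$. For $\omega\in\{0,1\}^k$ let $D_\omega=G\setminus\bigcup_{\omega_i=1}I_i$. Take $x=(3/2,1/2)$, so that $\rho=1/2$.

We claim that $\Lambda(D_\omega,x)\le C_0h$. Vertical segments from $B$ to the top side give $\lambda(\Gamma_0)\le C$. Circles about $a_i$ with radii in $(\varepsilon,2\varepsilon)$ give $\lambda(\Gamma_{ij})\le C$. To reach $I_i$, use the segments
$$t\mapsto(1-t)(a_i+s\varepsilon)+t(x+s/8),\qquad -1\le s\le1.$$
This map of $(s,t)$ is injective, with Jacobian $\frac12((1-t)\varepsilon+t/8)$. The reciprocal of the Jacobian has integral at most $Ch$. By Cauchy–Schwarz, the mean $g$-length of the segments is at most $C\sqrt h\,\|g\|_2$. This proves the claim.

Take $h=L/C_0$, $L_0=120C_0$ and $\ell=\max\{8,2T/V\}$. Dilated to area $V$, these domains belong to $\mathcal M(V,L,m)$. The horizon $T$ corresponds to time $2\ell T/V\le\ell^2$ before dilation. It is therefore enough to treat the undilated domains at horizon $\ell^2$.

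*Step 2: reduction to an unvisited segment.* The even functions in $H^1(D_\omega)$ are exactly the even extensions of $H^1$ functions on the upper half of $G$. Hence the law of the folded path $(X^1,|X^2|)$ does not depend on $\omega$. Neither does the joint law of the hitting times of the $I_i$.

Let $A_i$ be the event that $i$ is the least index with $I_i$ unvisited at time $\ell^2$. On $A_i$, flipping $\omega_i$ changes the Betti number and, by Lemma 7.1, leaves the law of the path unchanged. Averaging over $\omega$ and summing over $i$ gives
$$\mathcal R_T\ge\tfrac12\,\mathbb P_{G,x}\big(\text{some }I_i\text{ is unvisited at time }\ell^2\big). \tag{7.1}$$

From now on we work in $G$, where $X^1$ is a reflected Brownian motion in $[0,\ell]$. Put $R_0=0$. Let $S_n$ be the first time after $R_{n-1}$ with $X^1=4$, and let $R_n$ be the next time with $X^1=3$. Call $[R_{n-1},S_n]$ an *inner period*. The segments are hit only during inner periods. From any point, the remainder of an inner period has mean length at most $16$.

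*Step 3: one segment.* Let $b=\lfloor h/120\rfloor$. Start during an inner period, at distance at least $1/(2k)$ from $a_i$. We claim that $I_i$ is hit within $b$ inner periods, counting the current one, with probability at most $1/2$.

From distance $r\in(\varepsilon,1)$, Brownian motion hits $\overline B(a_i,\varepsilon)$ before leaving $B(a_i,1)$ with probability $\log(1/r)/h$. The initial stay in $B(a_i,1)$ thus contributes at most $\log(2k)/h\le1/4$.

Each later passage from distance $1/2$ to distance $1$ contributes at most $(\log2)/h$. Such a passage has mean duration $3/8$ and lies in an inner period. The mean number of passages is therefore at most $128b/3$. Their total contribution is at most $30b/h\le1/4$, which proves the claim.

*Step 4: all segments.* We use Matthews' random ordering [15]. Relabel the segments by an independent uniform permutation. Let $\zeta_j$ be the time by which the first $j$ have all been hit, with $\zeta_0=0$. The events $E_j=\{\zeta_j>\zeta_{j-1}\}$ are the record events of a uniform permutation. They are independent, with probabilities $1/j$.

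Let $E_j'\subset E_j$ be the event that segment $j$ also survives $b$ inner periods, starting with the one containing $\zeta_{j-1}$. Given the permutation, $E_j$ is determined at time $\zeta_{j-1}$. So Step 3 gives $\mathbb P(E_j')\ge1/(2j)$.

Put $Q=\sum_j\mathbf 1_{E_j'}$ and $H=\sum_{j\le k}1/j\ge\log(k+1)$. Then $\mathbb EQ\ge H/2$ and $\mathbb EQ^2\le H+H^2\le2H^2$. By the Paley–Zygmund inequality, $\mathbb P(Q\ge H/4)\ge1/32$.

Let $N$ be the index of the inner period containing $\zeta_k$. Since $N\ge1+bQ$,
$$\mathbb P(N>n)\ge\tfrac1{32},\qquad\text{where } n=\lceil bH/4\rceil\ge cL\min\{L,\log(m+1)\}.$$

*Step 5: a long absence.* The event $F_j=\{R_j-S_j>\ell^2\}$ is independent of the past at $S_j$, and its probability $\vartheta$ does not depend on $j$. From $4$, the coordinate $X^1$ reaches $\ell$ before $3$ with probability $1/(\ell-3)$. It then stays above $\ell/2$ for time $\ell^2$ with an absolute probability. Thus $\vartheta\ge c/\ell$.

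Put $Q'=\sum_{j\le n}\mathbf 1_{\{N>j\}\cap F_j}$. The event $\{N>j\}$ is determined at $S_j$. Hence $\mathbb EQ'\ge n\vartheta/32$, while $\mathbb EQ'^2\le n\vartheta+n^2\vartheta^2$. Therefore
$$\mathbb P(Q'>0)\ge c\min\{1,n/\ell\}\ge c\min\{1,nV/T\}.$$
On $\{Q'>0\}$ some segment is unvisited at time $\ell^2$. Now (7.1) completes the proof. ∎

### 7.3 Higher dimensions and independent samples

In the plane, a hole can be cancelled by a cut only if that cut contains an arc, and the trajectory hits arcs. In higher dimensions a homology class can be cancelled near a polar set. Write $\beta_q$ for the $q$-th Betti number.

**Theorem 7.4 (Impossibility).** *Let $d\ge3$ and $1\le q\le d-1$. Suppose estimators $\tilde\beta_T$, based on reflected Brownian motion from $0$ up to time $T$, satisfy*
$$\mathbb P_{D,0}\big(\tilde\beta_T=\beta_q(D)\big)\to1$$
*for every bounded smooth domain $D\ni0$ in $\mathbb R^d$. Then there are times $T_n\to\infty$ and a bounded domain $D_\infty\ni0$ such that:*

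*(i) $D_\infty$ is the image of an open ball under a homeomorphism of $\mathbb R^d$, and its boundary is smooth except at one point;*

*(ii) $\mathbb P_{D_\infty,0}(\tilde\beta_{T_n}=1)\to1$, although $\beta_q(D_\infty)=0$.*

*The same holds for all $d\ge2$ and $1\le q\le d-1$ if the data are $T$ independent uniform points of the domain.*

*Proof. Step 1: a local modification.* Let $D$ be a smooth topological ball, and let $U$ be a small ball centred on a flat part of its boundary. We modify $D$ twice inside $U$, rounding corners each time.

If $q=d-1$, remove a small closed ball to obtain $D'$. Then drill a thin tunnel along a segment $\Sigma$ from this cavity to the exterior, to obtain $D''$.

If $q\le d-2$, take a round $(q+1)$-dimensional half-disc $P$ standing orthogonally on the boundary, outside $D$. Add a tubular neighbourhood of its curved rim to obtain $D'$. Then add a much thinner neighbourhood of $P$ to obtain $D''$. These additions are a cancelling pair of handles of indices $q$ and $q+1$. The second is attached along the $q$-sphere $\Sigma=P\cap\partial D'$.

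In both cases $\beta_q(D')=1$, and $D''$ is the image of $D$ under a homeomorphism supported in $U$. The motions in $D'$ and $D''$ can be coupled to agree until they enter a neighbourhood of $\Sigma$. This neighbourhood shrinks to $\Sigma$ as the second modification is made thinner.

For $d\ge3$ we have $\dim\Sigma\le d-2$, so $\Sigma$ is polar for the motion in the smooth domain $D'$. At any fixed horizon, the two laws can therefore be made arbitrarily close in total variation. For independent samples the same is true for all $d\ge2$, because the volume of $D'\triangle D''$ tends to zero.

*Step 2: diagonal construction.* Start with a smooth convex domain $D_1\ni0$ whose boundary is flat near a point $z$, and a small $r_1$ such that the boundary is flat in $B(z,r_1)$ and $0\notin\overline B(z,r_1)$. Suppose $D_n$ agrees with $D_1$ in $B(z,r_n)$. Choose a ball $U_n$ centred on the boundary, with closure in $B(z,r_n)\setminus\{z\}$. Then make the following choices in order.

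1. Form $D_n'$ inside $U_n$. By consistency, choose $T_n\ge n$ with $\mathbb P_{D_n',0}(\tilde\beta_{T_n}=1)\ge1-1/n$.
2. Form $D_{n+1}=D_n''$, thin enough that its law at horizon $T_n$ is within $1/n$ of that of $D_n'$.
3. Choose $r_{n+1}<r_n/2$ so that $\overline B(z,r_{n+1})$ misses $\overline{U_n}$ and is hit by time $T_n$ with probability at most $1/n$ in $D_{n+1}$. This is possible because $z$ is polar.

The homeomorphisms used have disjoint supports shrinking to $z$. They compose to a homeomorphism of $\mathbb R^d$, and the image $D_\infty$ of $D_1$ satisfies (i).

The domain $D_\infty$ agrees with $D_{n+1}$ outside $B(z,r_{n+1})$. By the third choice, its reflected motion almost surely never reaches $z$, so it is defined for all time. Its law at horizon $T_n$ is within $2/n$ of that of $D_n'$. Hence $\mathbb P_{D_\infty,0}(\tilde\beta_{T_n}=1)\ge1-3/n$.

For independent samples, make the third choice so that the volume of $B(z,r_{n+1})$ is small enough to give the same total variation bound. ∎

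Thus Theorem 6.2 has no counterpart for rough domains in these settings, whatever finite quantity replaces $\Lambda$.

## 8. Discrete-observation consequences

We return to admissible planar domains. Exact triple points cannot be seen at finite resolution, so we replace them by repeated crossings of small annuli.

Fix an absolute integer $k_0$ with $(1-\theta)^{k_0}\le1/32$, where $\theta$ is the lasso probability of Section 4. For $j\ge3$ put
$$\eta_j=16^{-j},\qquad r_j=4^{-j},\qquad \varrho_j=2^{-j}.$$
Given an observed path $\gamma$, call $\gamma'$ *compatible* if $\|\gamma'-\gamma\|<2\eta_j$. A point $p\in r_j\mathbb Z^2$ is *flagged* if both of the following hold:

- $\gamma$ makes $k_0$ successive passages from $\overline B(p,2r_j)$ to $\partial B(p,2\varrho_j)$;
- some compatible path avoids some arc from $\overline B(p,2r_j)$ to $\partial B(p,2\varrho_j)$.

Let $\hat\beta_j(\gamma)$ be the largest $k$ for which there are flagged points $p_1,\dots,p_k$ such that every compatible path meets every arc joining two of the sets $B(p_1,2\varrho_j),\dots,B(p_k,2\varrho_j),\{\infty\}$.

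**Theorem 8.1 (Recovery at finite resolution).** *Let $D$ be admissible, $x\in D$ and $\delta>0$. Almost surely there is $j_0$ such that $\hat\beta_j(\gamma)=\beta(D)$ for all $j\ge j_0$, all $T\ge\sigma+\delta$, and all continuous $\gamma$ within $\eta_j$ of $X|_{[0,T]}$.*

*Proof. Upper bound.* Let $j$ be large, and suppose $p$ is flagged and $B(p,2\varrho_j)\subset D$. Then $X$ makes $k_0$ passages from $\overline B(p,4r_j)$ to $\partial B(p,\varrho_j)$ by time $T$. It makes no lasso about $p$ at any of the $j-2$ dyadic scales in $[4r_j,\varrho_j/2]$. Indeed compatible paths are within $3\eta_j\le2\eta_0r_j$ of $X$, and such a lasso would force them to meet every crossing arc.

The first $k_0$ passages contain no such lasso with probability at most $(1-\theta)^{k_0(j-2)}\le32^{2-j}$. This event does not depend on $T$ or $\gamma$. There are $O(16^j)$ grid points in $D$. By the Borel–Cantelli lemma, for all large $j$, every flagged $p$ has a disc $B(p,2\varrho_j)$ that meets some $K_i$.

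For large $n$ the path $X^n$ is compatible, and it avoids a connected neighbourhood of each $K_i$. So two of the sets in the definition of $\hat\beta_j$ cannot meet the same $K_i$. Hence $\hat\beta_j\le m$.

*Lower bound.* Choose a rational $T_0\in(\sigma,\sigma+\delta)$, and take $U_i$ and $\eta$ from (5.1) at time $T_0$. By Lemma 4.3(ii), for each $i\ge1$ some point $p_i\in K_i\cap U_i$ is visited $k_0+1$ times before $T_0$.

For large $j$, a grid point nearest to $p_i$ is flagged. The first condition holds because $X$ moves a positive distance between these visits. The second holds because $K_i$ crosses the annulus and $X^n$ avoids a neighbourhood of $K_i$. For large $j$ the corresponding discs lie in the $U_i$, and $3\eta_j<\eta$. Then (5.1) gives $\hat\beta_j\ge m$. ∎

**Corollary 8.2 (Sampled trajectories).** *Suppose the positions $X_{l\Delta}$, $0\le l\Delta\le T$, are recorded with errors of size at most $\Delta^{1/3}$. There is an estimator, depending only on $\Delta$ and the records, that for every admissible $D$ and $x\in D$ almost surely equals $\beta(D)$ for all sufficiently small $\Delta$ and sufficiently large $T$.*

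*Proof.* Interpolate linearly the records up to time $\min\{T,1/\Delta\}$. By Lemma 2.2(iv), for small $\Delta$ this path is within $2\Delta^{1/3}$ of $X$. Apply $\hat\beta_j$ with the largest $j$ such that $\eta_j\ge2\Delta^{1/3}$. ∎

## Appendix A. Reflected Brownian motion in an admissible domain

From any interior starting point, the clock $\int_0^t|f'(Z_s)|^2ds$ is finite. This is because $\int_\Omega|f'|^2=|D|$ and $Z$ has bounded transition densities away from time zero. The clock is strictly increasing and, by recurrence, unbounded. The time-change theorem [12, §6.2] and conformal invariance of energy identify the Dirichlet space of $Y$ with $H^1(D)$.

We use the following fact [12, Lemma 5.1.2]. If quasi-continuous functions $u_n$ converge in $H^1(\Omega)$, then along a subsequence $u_n(Z_t)$ converges locally uniformly in $t$, almost surely, from quasi-every starting point. Since $Z$ has densities, this holds on compact subsets of $(0,\infty)$ from every starting point.

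*Proof of Lemma 2.2.* (i) Let $\pi_n$ project the collar of width $r_n$ along $\partial\Omega$ radially onto its inner edge, and let it be the identity elsewhere. Since $|f'|^2$ is integrable, we can choose $r_n\to0$ so that $r_n$ times the integral of $|f'|^2$ over that edge tends to zero. Then $f\circ\pi_n\to f$ in $H^1(\Omega)$.

Pass to a subsequence that converges quasi-uniformly and along paths. Define $f$ on $\partial\Omega$ as its limit where that limit exists. Near time zero, $X^n=X$ for large $n$.

(ii) Let $S$ be the exit time from a small disc about $x$. On $\{S>s\}$ the variable $X_s$ has a density. Lebesgue measure on $D$ is invariant, so on this event $X_t$ has a density for $t>s$. Let $s\to0$.

(iii) For $Y$ the first assertion is classical, since $\Omega$ is smooth. For $X$, fix $p$ and a large $A$, and put
$$\phi_n(w)=\min\Big\{1,\ \frac1n\log\log\frac{A}{|w-p|}\Big\}.$$
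The functions $\phi_n\circ f$ are quasi-continuous and tend to $0$ in $H^1(\Omega)$. Along a subsequence, $\phi_n(X_t)$ converges locally uniformly on $(0,\infty)$. The limit is $\mathbf 1_{\{X_t=p\}}$. It is continuous and not identically $1$, so it vanishes.

For the second assertion, apply the Markov property of $Z$ at time $1/n$ after $S$, measured on the clock of $Z$, and let $n\to\infty$.

(iv) Under the uniform initial law, the Lyons–Zheng decomposition [12, Theorem 5.7.1] writes the increments of $X$ on a bounded interval as the average of the increments of a forward and a backward Brownian motion. See also [11, Remark 3.3]. Hence the probabilities that $X$ moves more than $2^{-2n/5}$ in time $2^{-n}$, somewhere in $[0,2^{n+1}]$, are summable. The Borel–Cantelli lemma gives the bound, with room in the exponent, from almost every starting point. The argument in (ii) extends it to every $x\in D$. ∎

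*Proof of Lemma 7.1.* The process killed on $F$ has as its Dirichlet space the functions in $H^1(D)$ whose pullbacks to $\overline\Omega$ vanish quasi-everywhere on $f^{-1}(F)$ [12, §4.4].

Since $X$ is continuous, the hitting times of the closed $1/n$-neighbourhoods of $F$ increase to that of $F$. The corresponding killed resolvents therefore converge, and the functions vanishing near $F$ are dense in this space. These functions and their energies depend only on $F$ and $D\setminus F$.

So the killed semigroups of $D$ and $D'$ coincide. This proves the lemma for initial laws with a density. The argument in (ii) extends it to the starting point $x$. ∎
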